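# Approximation Schemes for Stationary Deterministic Policies in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of stationary deterministic policies in discounted Constrained Markov Decision Processes (CMDPs), a problem known to be NP-hard since 2000. Existing approximation schemes either return a history-dependent policy or restrict the transition kernel. We give a randomized algorithm, Label-Prune-Round (LPR), that does neither.

Consider a CMDP $M$ with $S$ states, $A$ actions, $N$ constraints, effective horizon $H=1/(1-\gamma)$ and values normalized to $[0,1]$. (i) In time $2^{\mathrm{poly}(NH/\epsilon)}\mathrm{poly}(|M|)$, LPR finds a stationary deterministic policy that loses at most $\epsilon$ in reward, exceeds one chosen budget by a factor of at most $1+\epsilon$, and exceeds the others by at most $\epsilon$. (ii) With a further factor $(SA)^{O(H/\epsilon)}$ in time, the chosen budget is met exactly. For one constraint and any fixed discount factor, this is an additive polynomial-time approximation scheme with no violation.

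We also prove lower bounds. The exponent $H/\epsilon$ in (ii) is optimal up to a constant under the randomized Exponential Time Hypothesis. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the time in (i) cannot be made polynomial in either $H$ or $1/\epsilon$, and no multiplicative guarantee on the reward is possible.

## 1 Introduction

An unconstrained discounted MDP has an optimal policy that assigns one action to each state, and such a policy can be computed in polynomial time. Policies of this form are easy to store, inspect and certify. In many applications of reinforcement learning, the policy must also respect budgets on risk, energy or money. The standard model is then a CMDP (Altman, 1999).

Linear programming solves a CMDP, but the resulting policy generally randomizes. Feinberg (2000) showed that finding the best *stationary deterministic* policy is NP-hard. McMahan (2024, 2025) obtained fully polynomial approximation schemes for deterministic policies by augmenting the state with a quantity that is updated at every step. These policies depend on the history, so they may act differently on two visits to the same state. For stationary policies and general transitions, we know of no polynomial-time approximation guarantee. This leaves the following question.

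> **Can a near-optimal stationary deterministic policy of a CMDP be computed in polynomial time?**

Two obstacles stand in the way.

*(i) The linear program is a poor guide.* Some optimal solution randomizes in at most $N$ states (Ross, 1989), but these may be the most visited states. The gap to the deterministic optimum can therefore be a constant.

*(ii) Even rarely visited states are hard to round.* Suppose a state offers two actions: stay and earn 1, or leave forever and earn 0. Tossing a fair coin at each visit has value $(1-\gamma)/(2-\gamma)\le 1/H$. Tossing it once and keeping the result has expected value $1/2$. Spreading the process over many copies of this state does not reduce the bias.

We overcome both obstacles and determine which kinds of approximation scheme exist.

- **An efficient scheme with small violation.** LPR runs in time $2^{\mathrm{poly}(NH/\epsilon)}\mathrm{poly}(|M|)$, where the degree of the last polynomial is an absolute constant. It needs no assumption on the transitions and no Slater condition (Theorem 4.3).
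- **A scheme with an exact budget.** One budget can be met exactly at the price of a factor $(SA+1)^{4H/\epsilon}$ in time (Theorem 4.4).
- **Lower bounds.** The exponent $\Theta(H/\epsilon)$ is optimal. Polynomial dependence on $H$ or $1/\epsilon$, a multiplicative reward guarantee, and a second exact budget are each NP-hard to achieve (Theorem 4.5).

## 2 Related Work

**Deterministic policies in CMDPs.** Hardness of the exact problem is due to Feinberg (2000); see also Chatterjee et al. (2006). Exact methods use mixed-integer programming (Dolgov and Durfee, 2005; Delgrange et al., 2020). Fully polynomial schemes exist for history-dependent policies (Khonji et al., 2019; McMahan, 2024, 2025) and for finite-horizon problems with local transitions (Khonji, 2022). Policy gradient methods reach deterministic policies under gradient domination assumptions (Montenegro et al., 2025). When constraints are imposed on subprocesses, approximating the best stationary policy is NP-hard for every fixed discount factor (Gan and Mandal, 2026). Table 1 compares the closest results.

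| Method | Output | Transitions | Budgets | Time |
|---|---|---|---|---|
| Dolgov and Durfee (2005) | stationary | general | exact | exponential |
| Khonji (2022) | finite-horizon | local | one, exact | fully polynomial |
| McMahan (2024) | history-dependent | general | one, exact | fully polynomial |
| **Theorem 4.3** | stationary | general | $\epsilon$-violated | $2^{\mathrm{poly}(NH/\epsilon)}\,\mathrm{poly}(\lvert M\rvert)$ |
| **Theorem 4.4** | stationary | general | first exact, others $\epsilon$-violated | the above times $(SA)^{O(H/\epsilon)}$ |

*Table 1: Computing deterministic policies in CMDPs.*

**Decompositions of randomized policies.** The occupancy measure of a randomized stationary policy is a mixture of those of deterministic ones (Feinberg and Rothblum, 2012). In finite-horizon problems, sampling all decisions independently gives such a mixture; see the decomposition lemma of Zhou et al. (2023). This fails when states can be revisited. We use the cycle-popping algorithm of Wilson (1996) and Propp and Wilson (1998) instead. We show that the resulting mixture is concentrated, using a coupling from Benjamini et al. (2005).

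**Algorithmic tools.** Guessing the large decisions and relaxing the rest is classical for knapsack problems (Frieze and Clarke, 1984). Our labels combine color coding and random separation (Alon et al., 1995; Cai et al., 2006) with the value demands of McMahan (2024). We bound occupancies through hashed buckets, as in the count-min sketch (Cormode and Muthukrishnan, 2005).

## 3 Problem Formulation

A discounted CMDP $M$ has states $\mathcal S$, actions $\mathcal A$, a kernel $P$, a discount factor $\gamma\in(0,1)$ and an initial state $s_0$. It has a reward $r$ and costs $c^1,\dots,c^N$, all mapping $\mathcal S\times\mathcal A$ to $[0,1]$, and budgets $B_1,\dots,B_N\ge0$. The data and the accuracy $\epsilon\in(0,1]$ are rational, and $|M|$ is their total bit length. Let $H=1/(1-\gamma)$.

We view discounting as random stopping. After action $a$ is taken in state $s$, a *run* stops with probability $1-\gamma$, and $(s,a)$ is then its *final pair*. Otherwise it moves to a state drawn from $P(\cdot|s,a)$. A run lasts $H$ steps in expectation. For a policy $\pi$ and a scalar or vector function $f$, define
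$$V^\pi_f(s)=\mathbb E_\pi[f(\text{final pair})\mid\text{the run starts at }s].$$
This is $1-\gamma$ times the usual discounted sum. We write $V_f^\pi$ for $V_f^\pi(s_0)$.

The *occupancy measure* $q^\pi$ is the law of the final pair of a run from $s_0$, so $V_f^\pi=\langle q^\pi,f\rangle$. Let $d^\pi(s)=\sum_aq^\pi(s,a)$. The expected number of visits to $s$ is $Hd^\pi(s)$.

The occupancy measures of all policies, including randomized and history-dependent ones, form the polytope
$$\mathcal Q=\Big\{q\ge0:\ \sum_aq(s,a)=(1-\gamma)\mathbb I(s=s_0)+\gamma\sum_{s',a'}P(s|s',a')q(s',a')\ \ \forall s\Big\}.$$
Each $q\in\mathcal Q$ is the occupancy measure of its *induced policy*, the stationary policy $\pi(a|s)\propto q(s,a)$ (Altman, 1999). We take this policy to be deterministic at states of zero occupancy.

The letters $x$ and $z$ denote stationary deterministic policies. Our problem is
$$\mathrm{OPT}=\max_{x:\mathcal S\to\mathcal A}V_r^x\quad\text{s.t.}\quad V^x_{c^n}\le B_n\ \ \forall n\in[N].\tag{1}$$

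## 4 LPR (Label-Prune-Round)

The algorithm rests on two structural facts, proved in Appendix B. The first says that randomization confined to rarely visited states can be removed.

**Lemma 4.1 (Concentrated Decomposition).** *Let $\pi$ be a stationary policy with $d^\pi(s)\le\theta$ at every state where it randomizes. In expected time polynomial in $H$ and the size of $(M,\pi)$, one can sample a stationary deterministic policy $x$ such that*
$$\mathbb E[q^x]=q^\pi\qquad\text{and}\qquad\mathrm{Var}(V_f^x)\le2H^4\theta\ \text{ for all }f:\mathcal S\times\mathcal A\to[0,1].$$

The second says that a deterministic policy can shed a fixed fraction of its avoidable cost while changing very little.

**Lemma 4.2 (Trimming).** *Fix a stationary deterministic policy $x$, a cost $c$ and $\alpha\in(0,1/2]$. Let $F$ be the set of states that a run of $x$ from $s_0$ visits with probability more than $\alpha$. Let $C_F$ be the minimum of $V_c^z$ over policies $z$ that agree with $x$ on $F$. Then $|F|\le H/\alpha$, and some stationary deterministic $x'$ that agrees with $x$ on $F$ satisfies*
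$$\mathrm{TV}(q^{x'},q^x)\le2\alpha,\qquad V_c^{x'}-C_F\le\Big(1-\frac{\alpha}{2H}\Big)(V_c^x-C_F).$$

By Lemma 4.1, it is enough to find a good policy that is deterministic wherever its occupancy exceeds $\theta$. LPR does not enumerate these states or their actions. It attaches random *labels* to a random set of states, where a label promises upper bounds on the values from that state. It then removes the labels whose promises cannot be kept. To enforce small occupancy elsewhere, it hashes the unlabelled states into buckets and treats each bucket's occupancy as one more cost.

We may assume $B_1>0$. Let $p_{\min}$ and $c_{\min}$ be the smallest positive entries of $P$ and $c^1$. A positive value $V^x_{c^1}$ is at least $(1-\gamma)(\gamma p_{\min})^Sc_{\min}$, so a zero budget can be replaced by a quarter of this number. If $c^1\equiv0$, any positive budget will do.

The parameters are
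$$\theta=\frac{\epsilon^3}{64NH^4},\qquad k=\Big\lceil\frac8\theta\ln\frac1\theta\Big\rceil,\qquad\eta=\frac{\theta}{6H},\qquad\rho=\frac{\eta}{4Hk(k+1)},$$
$$D=N+1+k,\qquad\Gamma=\eta\mathbb Z\cap[0,k+1],\qquad p_0=\tfrac12\big(\rho|\Gamma|^{-D}\big)^k.$$
Since $\theta\le1/64$, we have $\ln(24k)/k\le\theta/2$. Also $k>H$.

For a set $L$ of labelled states and a hash function $\varphi:\mathcal S\to[k]$, define the nonnegative $D$-dimensional cost
$$f^L(s,a)=\Big(\frac{c^1(s,a)}{B_1},\ c^2(s,a),\dots,c^N(s,a),\ 1-r(s,a),\ \big(\mathbb I(s\notin L,\ \varphi(s)=j)\big)_{j\in[k]}\Big).$$
Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate.

Suppose each $v\in L$ has a label $w(v)\in\Gamma^D$. An *excursion* from $(v,a)$ takes action $a$ in $v$ and then follows some policy until the run stops or next enters $L$. Its *charge* is $f^L(\text{final pair})$ if it stops, and $w(u)$ if it enters $L$ at $u$. The pair $(v,a)$ is *certified* if some policy makes the expected charge at most $w(v)$.

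Certification is a linear feasibility problem in the expected visit counts $y\ge0$ of the excursion. Set $y(v,a)=1$ and $y=0$ on the rest of $L\times\mathcal A$, and require
$$\sum_by(s,b)=\gamma\sum_{s',b'}P(s|s',b')y(s',b')\quad\forall s\notin L,$$
$$\sum_{s,b}y(s,b)\Big[(1-\gamma)f^L(s,b)+\gamma\sum_{u\in L}P(u|s,b)w(u)\Big]\le w(v).$$
As with $\mathcal Q$, every solution is realized by the policy it induces outside $L$.

Given a partial policy $\sigma:L\to\mathcal A$, LPR solves the following linear program.
$$\begin{aligned}\mathrm{LP}(\sigma):\quad\max_{q\in\mathcal Q}\ &\langle q,r\rangle\\ \text{s.t. }&\langle q,c^1\rangle\le(1+\epsilon/3)B_1,\qquad\langle q,c^n\rangle\le B_n+\epsilon/2\quad(n\ge2),\\&q(s,a)=0\quad(s\in L,\ a\ne\sigma(s)),\qquad\textstyle\sum_aq(s,a)\le\theta\quad(s\notin L).\end{aligned}$$

**Algorithm 1 (LPR).** Repeat the following steps $\lceil8\ln(1/\delta)/(\epsilon p_0)\rceil$ times.

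1. *Label.* Independently for each state $s$, draw $\varphi(s)$ uniformly from $[k]$, put $s$ in $L$ with probability $\rho$, and draw $w(s)$ uniformly from $\Gamma^D$.
2. *Prune.* While some $v\in L$ has no action certified with respect to the current $L$, remove $v$ from $L$. Then let $\sigma(v)$ be a certified action for each remaining $v$.
3. *Round.* If $\mathrm{LP}(\sigma)$ is feasible, solve it and apply Lemma 4.1 to the induced policy to obtain $x$. Evaluate $x$ exactly, and keep it if
$$V^x_{c^1}\le(1+\epsilon)B_1,\qquad V^x_{c^n}\le B_n+\epsilon\quad(n\ge2).\tag{2}$$

Return the kept policy with the largest reward, if there is one.

**Theorem 4.3.** *Let $\delta\in(0,1/2]$. LPR runs in expected time $2^{\mathrm{poly}(NH/\epsilon)}\mathrm{poly}(|M|)\log(1/\delta)$. Any policy it returns is stationary, deterministic and satisfies (2). If (1) is feasible, then with probability at least $1-\delta$ it returns a policy with $V_r^x\ge\mathrm{OPT}-\epsilon$.*

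**Theorem 4.4.** *There is an algorithm with the guarantees of Theorem 4.3 whose output also satisfies $V^x_{c^1}\le B_1$. Its expected running time is*
$$(SA+1)^{4H/\epsilon}\cdot2^{\mathrm{poly}(NH/\epsilon)}\,\mathrm{poly}(|M|)\log(1/\delta).$$

Both theorems are proved in Section 5. For the lower bounds, the randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{cn})$.

**Theorem 4.5.** *In parts (a)–(d), let $N=1$ and write $c,B$ for $c^1,B_1$.*

*(a) Under the randomized ETH, no algorithm finds a feasible $x$ with $V_r^x\ge\mathrm{OPT}-\epsilon$ in time $g(H,\epsilon)|M|^{o(H/\epsilon)}$, for any computable $g$. This holds both for fixed $\gamma=1/2$ and for fixed $\epsilon=1/20$.*

*Moreover, each of the following tasks is NP-hard.*

*(b) Find $x$ with $V_r^x\ge\mathrm{OPT}-\epsilon$ and $V_c^x\le B+\epsilon$, when $\gamma=1/2$ and $1/\epsilon\le\mathrm{poly}(S)$.*

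*(c) The same task, when $\epsilon=1/4$ and $H\le S$.*

*(d) Find $x$ with $V_r^x>0$ and $V_c^x\le2B$, when $\gamma=1/2$ and $\mathrm{OPT}>0$.*

*(e) Decide whether (1) is feasible, when $\gamma=1/2$ and $N=2$.*

The proof is in Appendix F. Parts (d) and (e) are close to known hardness results (Feinberg, 2000; see also McMahan, 2024), and we include them to explain the form of our guarantees.

## 5 Analysis

The next two theorems describe one repetition of LPR. They are proved in Appendices C and D.

**Theorem 5.1 (Pruning).** *If (1) is feasible, then with probability at least $p_0$, Steps 1 and 2 produce a partial policy $\sigma$ for which $\mathrm{LP}(\sigma)$ is feasible with value at least $\mathrm{OPT}-\epsilon/2$.*

**Theorem 5.2 (Rounding).** *Let $q$ be feasible for $\mathrm{LP}(\sigma)$, and obtain $x$ from its induced policy by Lemma 4.1. With probability at least $\epsilon/8$, $x$ satisfies (2) and $V_r^x\ge\langle q,r\rangle-\epsilon/2$.*

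*Proof of Theorem 4.3.* Condition (2) is checked explicitly. By Theorems 5.1 and 5.2, each repetition keeps a policy of reward at least $\mathrm{OPT}-\epsilon$ with probability at least $\epsilon p_0/8$. All repetitions therefore fail with probability at most $\delta$.

A repetition solves $O(S^2A)$ linear programs of size $\mathrm{poly}(|M|,NH/\epsilon)$, and rounds and evaluates one policy. Finally,
$$\log(1/p_0)=O\big(kD\log(kH/\theta)\big)=\tilde O(N^2H^8/\epsilon^6).\qquad\blacksquare$$

*Proof of Theorem 4.4.* Let $\beta=\epsilon/(8H)$. Enumerate the partial policies defined on at most $4H/\epsilon$ states. There are at most $(SA+1)^{4H/\epsilon}$ of them. For each one, restrict the MDP to the prescribed actions and compute the minimum cost-to-go $J(s)=\min_zV^z_{c^1}(s)$ in the restricted MDP. Skip the partial policy if $\Delta:=B_1-J(s_0)$ is negative.

Otherwise, define the reduced cost
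$$\bar c(s,a)=H\Big[(1-\gamma)c^1(s,a)+\gamma\sum_{s'}P(s'|s,a)J(s')-J(s)\Big].\tag{3}$$
The Bellman equations give $0\le\bar c\le H$ and $V^z_{\bar c}(s)=V^z_{c^1}(s)-J(s)$ for every policy $z$ of the restricted MDP. Run LPR on the restricted MDP with accuracy $\beta$, first cost $\bar c/H$, first budget $(1-\beta)\Delta/H$, and remaining budgets $B_n+\epsilon/2$. Return the best policy found in any of these calls.

Every policy $x$ found in this way satisfies
$$V^x_{c^1}\le J(s_0)+(1+\beta)(1-\beta)\Delta\le B_1,$$
and $V^x_{c^n}\le B_n+\epsilon/2+\beta\le B_n+\epsilon$ for $n\ge2$.

Now apply Lemma 4.2 to an optimal policy $x^*$ of (1), with $c=c^1$ and $\alpha=\epsilon/4$. The restriction of $x^*$ to $F$ is among the enumerated partial policies, and for it $J(s_0)=C_F\le B_1$. The trimmed policy $x'$ has $V^{x'}_{\bar c}\le(1-\beta)\Delta$. Its reward and its other costs are within $\epsilon/2$ of those of $x^*$, so it is feasible for the corresponding call. With probability at least $1-\delta$, that call returns a policy of reward at least $\mathrm{OPT}-\epsilon/2-\beta\ge\mathrm{OPT}-\epsilon$. $\blacksquare$

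## 6 Conclusions

For every fixed discount factor and number of constraints, the best stationary deterministic policy of a CMDP can be approximated additively in polynomial time. If a small violation is allowed, the degree of the polynomial is an absolute constant. If one budget must hold exactly, the optimal degree is $\Theta(H/\epsilon)$ under the randomized ETH. Unlike for history-dependent policies, no fully polynomial scheme exists unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Our algorithms are randomized, and the factor $2^{\mathrm{poly}(NH/\epsilon)}$ is too large for practical use. We have not determined the best polynomial in that exponent.

## References

Alon, N., Yuster, R., and Zwick, U. (1995). Color-coding. *J. ACM*, 42(4).

Altman, E. (1999). *Constrained Markov Decision Processes*. CRC Press.

Benjamini, I., Schramm, O., and Wilson, D. B. (2005). Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*.

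Cai, L., Chan, S. M., and Chan, S. O. (2006). Random separation: a new method for solving fixed-cardinality optimization problems. *IWPEC*.

Chatterjee, K., Majumdar, R., and Henzinger, T. A. (2006). Markov decision processes with multiple objectives. *STACS*.

Chen, J., Huang, X., Kanj, I. A., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 72(8).

Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 55(1).

Cygan, M., et al. (2015). *Parameterized Algorithms*. Springer.

Delgrange, F., Katoen, J.-P., Quatmann, T., and Randour, M. (2020). Simple strategies in multi-objective MDPs. *TACAS*.

Dolgov, D. and Durfee, E. (2005). Stationary deterministic policies for constrained MDPs with multiple rewards, costs, and discount factors. *IJCAI*.

Feinberg, E. A. (2000). Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Oper. Res.*, 25(1).

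Feinberg, E. A. and Rothblum, U. G. (2012). Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.*, 37(1).

Fortune, S., Hopcroft, J., and Wyllie, J. (1980). The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*, 10(2).

Frieze, A. M. and Clarke, M. R. B. (1984). Approximation algorithms for the m-dimensional 0–1 knapsack problem. *Eur. J. Oper. Res.*, 15(1).

Gan, J. and Mandal, D. (2026). Subprocess-constrained Markov decision processes. arXiv:2611.21471.

Khonji, M. (2022). A fully polynomial time approximation scheme for constrained MDPs and stochastic shortest path under local transitions. arXiv:2204.04780.

Khonji, M., Jasour, A., and Williams, B. (2019). Approximability of constant-horizon constrained POMDP. *IJCAI*.

McMahan, J. (2024). Deterministic policies for constrained reinforcement learning in polynomial time. *NeurIPS*.

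McMahan, J. (2025). Polynomial-time approximability of constrained reinforcement learning. *ICML*.

Montenegro, A., Cesani, L., Mussi, M., Papini, M., and Metelli, A. M. (2025). Learning deterministic policies with policy gradients in constrained Markov decision processes. arXiv:2506.05953.

Propp, J. G. and Wilson, D. B. (1998). How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms*, 27(2).

Ross, K. W. (1989). Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Oper. Res.*, 37(3).

Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. *STOC*.

Zhou, Z., Wei, H., and Ying, L. (2023). Model-free, regret-optimal best policy identification in online CMDPs. arXiv:2309.15395.

## Appendix A: Review of Cycle Popping

Let $U$ be a finite set. Each $s\in U$ holds an infinite stack of i.i.d. *cards* with finitely many possible values, and different stacks are independent. Each card points to an element of $U$ or to an extra root. Assume that in every stack a card points to the root with positive probability.

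The top cards define a directed graph. To *pop* a cycle of this graph, possibly a self-loop, is to remove the top cards of its vertices.

**Theorem A.1 (Wilson, 1996; Propp and Wilson, 1998).** *Almost surely, popping cycles ends after finitely many steps, and the final top cards do not depend on the order of the pops. The probability of each acyclic configuration of final cards is proportional to the product of the probabilities of its cards.*

The theorem is usually stated for cards that carry only a pointer. Popping depends only on the pointers, so the general case follows by conditioning on them.

The final cards can be computed locally. Initially no vertex is *settled*. The procedure $\mathrm{Reveal}(s)$ follows top cards from $s$ and pops each cycle as soon as it closes. When it reaches the root or a settled vertex, it settles all vertices on the remaining path. We use two properties.

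- **(R1)** The card of a settled vertex is final. It leads to the root through settled vertices, so it never lies on a cycle.
- **(R2)** Given all earlier calls, $\mathrm{Reveal}(s)$ performs the Markov chain defined by the card distributions, stopped at the root or at a settled vertex. This holds because every step uses a card that has not been read before.

## Appendix B: Proofs of the Structural Lemmas

### B.1 Proof of Lemma 4.1 (Concentrated Decomposition)

**Construction.** Let $U$ be the set of states where $\pi$ randomizes. To draw a card at $s\in U$, simulate a run of $\pi$ from $s$ until it stops or next enters $U$. The card is $(a,y)$, where $a$ is the first action. If the run enters $U$, then $y$ is the state entered, and the card points to $y$. If the run stops first, then $y$ is its final pair, and the card points to the root. The second case has probability at least $1-\gamma$.

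A card has probability $\pi(a|s)K(y|s,a)$, where the kernel $K$ depends on $\pi$ only through its actions outside $U$. Let $(a_s,y_s)_{s\in U}$ be the final cards. Define $x(s)=a_s$ on $U$, and let $x$ agree with $\pi$ elsewhere. By (R2), calling Reveal on every state of $U$ computes $x$ with at most $|U|H$ simulated steps in expectation.

**Mean.** For $s\in U$, let $\Phi_s$ be the final pair reached by following the final cards from $s$. If $\mathrm{Reveal}(s)$ is the first call, it simulates a complete run of $\pi$ from $s$, and the last card it reads carries $\Phi_s$. So $\Phi_s$ has the law of the final pair of a run of $\pi$ from $s$.

Now condition on $x$. By Theorem A.1, an acyclic configuration $(y_s)$ has conditional probability proportional to $\prod_sK(y_s|s,x(s))$. This is the law produced by cycle popping when the cards on $U$ are drawn using $x$. By the preceding argument, given $x$, the pair $\Phi_s$ has the law of the final pair of a run of $x$ from $s$.

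Thus, from any $s\in U$, the law of the final pair under $\pi$ is the average of its laws under $x$. The two policies act identically until the first visit to $U$, so $\mathbb E[q^x]=q^\pi$.

**Variance.** Let $\omega$ denote the stacks. Use independent randomness $\xi$ to drive a *test run* of $x$ from $s_0$, and let $Y(\omega,\xi)\in[0,1]$ be the value of $f$ at its final pair. Then $\mathbb E[Y\mid\omega]=V_f^x$.

By (R1), we can compute $Y$ by calling $\mathrm{Reveal}(u)$ only when the test run first visits $u\in U$. Let $T(\omega,\xi)$ be the set of states whose stacks this computation reads. Changing stacks outside $T$ changes neither $T$ nor $Y$.

Let $(\omega',\xi')$ be an independent copy of $(\omega,\xi)$, and write $T=T(\omega,\xi)$ and $T'=T(\omega',\xi')$. Let $\omega''$ equal $\omega$ on $T$ and $\omega'$ elsewhere. Given $\xi$, $T$ and the stacks in $T$, the other stacks of $\omega$ still have their original product law. So $(\omega'',\xi,\xi')$ has the same law as $(\omega,\xi,\xi')$.

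Moreover, $Y(\omega'',\xi)=Y(\omega,\xi)$ always, and $Y(\omega'',\xi')=Y(\omega',\xi')$ whenever $T\cap T'=\emptyset$. Therefore
$$\mathbb E[(V_f^x)^2]=\mathbb E[Y(\omega'',\xi)Y(\omega'',\xi')]\le(\mathbb EY)^2+\Pr(T\cap T'\ne\emptyset),$$
which gives
$$\mathrm{Var}(V_f^x)\le\sum_{s\in U}\Pr(s\in T)^2.\tag{4}$$

Let $G=\sum_{t\ge0}\gamma^tP_\pi^t$, where $P_\pi$ is the state transition matrix of $\pi$. Then $G(u,s)$ is the expected number of visits to $s$ in a run of $\pi$ from $u$. The test run visits $u$ with probability at most $\mathbb E[Hd^x(u)]=Hd^\pi(u)=G(s_0,u)$. By (R2), the resulting call reads the stack of $s$ with conditional probability at most $G(u,s)$. With $m_t(s)=\gamma^tP_\pi^t(s_0,s)$, we obtain
$$\Pr(s\in T)\le\sum_uG(s_0,u)G(u,s)=\sum_{t\ge0}(t+1)m_t(s).$$
For $s\in U$ we have $\sum_tm_t(s)=Hd^\pi(s)\le H\theta$. The Cauchy–Schwarz inequality then gives
$$\Pr(s\in T)^2\le H\theta\sum_t(t+1)^2m_t(s).$$
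Since $\sum_sm_t(s)=\gamma^t$, substituting in (4) yields
$$\mathrm{Var}(V_f^x)\le H\theta\sum_{t\ge0}(t+1)^2\gamma^t=H\theta\,\frac{1+\gamma}{(1-\gamma)^3}\le2H^4\theta.\qquad\blacksquare$$

### B.2 Proof of Lemma 4.2 (Trimming)

The visit probabilities of all states sum to at most $H$, so $|F|\le H/\alpha$.

Restrict the MDP to the actions of $x$ on $F$. Let $z$ minimize the cost $c$ from every state of the restricted MDP, and let $J=V_c^z(\cdot)$, so that $J(s_0)=C_F$. Define $\bar c\ge0$ by (3), with $c$ in place of $c^1$. Then $\bar c(s,z(s))=0$ for all $s$. In particular, $\bar c(s,x(s))=0$ on $F$. Put $e(s)=V^x_{\bar c}(s)$, so that $e(s_0)=V^x_c-C_F$.

If a run of $x$ visits $\mathcal S\setminus F$ with probability less than $\alpha$, then $x'=z$ satisfies both claims. Otherwise, sort $\mathcal S\setminus F$ by decreasing $e$. Let $R$ be the shortest prefix that a run of $x$ visits with probability at least $\alpha$. Each state outside $F$ is visited with probability at most $\alpha$, so $R$ is visited with probability at most $2\alpha$.

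Let $x'$ equal $z$ on $R$ and $x$ elsewhere. Runs of $x$ and $x'$ can be coupled to agree until they visit $R$. Hence $\mathrm{TV}(q^{x'},q^x)\le2\alpha$.

Let $\tau=\min_Re$ and $e'(s)=V^{x'}_{\bar c}(s)$. Define $\psi=\gamma\tau$ on $R$ and $\psi=\min\{e,\tau\}$ elsewhere. Then $\psi\le e$ and $\psi\le\tau$ everywhere. The Bellman operator of $x'$ is
$$(\mathcal T\psi)(s)=(1-\gamma)\bar c(s,x'(s))+\gamma\sum_{s'}P(s'|s,x'(s))\psi(s').$$
We check that $\mathcal T\psi\le\psi$.

- On $R$, the cost term vanishes, so $\mathcal T\psi\le\gamma\tau=\psi$.
- Outside $F\cup R$, we have $x'=x$ and $e\le\tau$, so $\mathcal T\psi\le\mathcal Te=e=\psi$.
- On $F$, we have $x'=x$ and the cost term vanishes, so $\mathcal T\psi\le\min\{e,\gamma\tau\}\le\psi$.

Since $\mathcal T$ is a monotone contraction with fixed point $e'$, it follows that $e'\le\psi$. In particular, $e'\le\gamma e$ on $R$, and $e'(s_0)\le\tau$.

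Consider a run of $x$ from $s_0$, and let $u$ be the first state of $R$ that it visits. Set
$$b=\mathbb E[\bar c(\text{final pair});\ R\text{ is not visited}],\qquad h=\mathbb E[e(u);\ R\text{ is visited}].$$
Then $e(s_0)=b+h$ and $b\le e'(s_0)\le b+\gamma h$. We also have $h\ge\alpha\tau\ge\alpha b$, so $e(s_0)\le2h/\alpha$. Therefore
$$e(s_0)-e'(s_0)\ge(1-\gamma)h\ge\frac{\alpha}{2H}\,e(s_0).\qquad\blacksquare$$

## Appendix C: Proof of Theorem 5.1 (Pruning)

Let $x^*$ be optimal for (1), write $d^*=d^{x^*}$, and let $Z=\{s:d^*(s)>1/k\}$. Then $|Z|\le k$. Also $s_0\in Z$, because $d^*(s_0)\ge1/H>1/k$.

Let $W(s)=V^{x^*}_{f^Z}(s)\in\mathbb R^D$. All coordinates of $W(s)$ except the first are at most 1. A state $s\in Z$ is visited with probability at least $d^*(s)>1/k$, so
$$B_1\ge V^{x^*}_{c^1}\ge V^{x^*}_{c^1}(s)/k.$$
Hence $0\le W(s)\le k$ on $Z$.

**A good event.** Let $L_0$ be the set drawn in Step 1. Consider three events.

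- **(E1)** For each $j\in[k]$, the bucket mass $M_j=\sum_{s\notin Z:\,\varphi(s)=j}d^*(s)$ is at most $\theta/2$.
- **(E2)** For each $v\in Z$, a run of $x^*$ from $v$ visits $L_0\setminus Z$ with probability at most $\eta/(k+1)$.
- **(E3)** Each $v\in Z$ lies in $L_0$, and $W(v)+2H\eta\le w(v)\le W(v)+(2H+1)\eta$.

For (E1), note that $kd^*(s)\le1$ outside $Z$, and that $e^t-1\le(e-1)t$ on $[0,1]$. So
$$\mathbb E[e^{kM_j}]=\prod_{s\notin Z}\Big(1+\frac{e^{kd^*(s)}-1}{k}\Big)\le e^{e-1}<6.$$
Thus $M_j>\ln(24k)/k$ with probability at most $1/(4k)$. By a union bound, (E1) holds with probability at least $3/4$.

For (E2), a run visits at most $H$ states in expectation, and each state lies in $L_0$ with probability $\rho$. The sum over $v\in Z$ of the probabilities in (E2) therefore has mean at most $kH\rho=\eta/(4(k+1))$. By Markov's inequality, (E2) holds with probability at least $3/4$. It is independent of (E1).

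For (E3), condition on $\varphi$ and $L_0\setminus Z$. These determine $W$, (E1) and (E2). Since $(2H+1)\eta\le\theta/2\le1$, each interval in (E3) contains a point of $\Gamma$. So (E3) has conditional probability at least $(\rho|\Gamma|^{-D})^k$.

All three events thus hold with probability at least $p_0$. Assume from now on that they do.

**No state of $Z$ is pruned.** Let $Z\subseteq L\subseteq L_0$ and $v\in Z$. Consider the excursion from $(v,x^*(v))$ that follows $x^*$. By the Markov property,
$$W(v)=\mathbb E[f^Z(\text{final pair});\ \text{it stops}]+\mathbb E[W(u);\ \text{it enters }L\text{ at }u].$$
We compare this with the expected charge.

- If the excursion stops, its charge is $f^L\le f^Z$.
- It enters $L$ at some $u\in Z$ with probability at most $\gamma$, and then $w(u)\le W(u)+(2H+1)\eta$.
- It enters $L$ at some $u\notin Z$ with probability at most $\eta/(k+1)$, and then $w(u)\le W(u)+k+1$.

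Since $\gamma(2H+1)=2H-2+\gamma\le2H-1$, the expected charge is at most
$$W(v)+\gamma(2H+1)\eta+\eta\le W(v)+2H\eta\le w(v).$$
So $(v,x^*(v))$ is certified. By induction over the removals, the final set $L$ contains $Z$, and hence contains $s_0$.

**The surviving promises can be kept.** Define a history-dependent policy $\mu$ as follows. At each visit to a state $v\in L$, it starts the excursion that certifies $(v,\sigma(v))$. Induction on $i$ gives
$$\mathbb E[f^L(\text{final pair});\ \text{the run stops within }i\text{ excursions}]+\mathbb E[w(v_{i+1});\ \text{it does not}]\le w(s_0),$$
where $v_{i+1}$ is the state at which excursion $i+1$ starts. Labels are nonnegative and the run stops almost surely. Letting $i\to\infty$ therefore gives
$$\langle q^\mu,f^L\rangle\le w(s_0)\le W(s_0)+\theta/2.\tag{5}$$

The measure $q^\mu$ lies in $\mathcal Q$ and uses only $\sigma(v)$ at each $v\in L$. The first $N+1$ coordinates of (5) give
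$$\langle q^\mu,c^1\rangle\le(1+\theta/2)B_1,\qquad\langle q^\mu,c^n\rangle\le B_n+\theta/2\ \ (n\ge2),\qquad\langle q^\mu,r\rangle\ge\mathrm{OPT}-\theta/2.$$
For $s\notin L$, the coordinate of bucket $\varphi(s)$ gives $d^\mu(s)\le M_{\varphi(s)}+\theta/2\le\theta$. Since $\theta/2\le\epsilon/3$, the measure $q^\mu$ is feasible for $\mathrm{LP}(\sigma)$ and has the claimed value. $\blacksquare$

## Appendix D: Proof of Theorem 5.2 (Rounding)

The policy induced by $q$ randomizes only outside $L$, where its occupancy is at most $\theta$. So Lemma 4.1 applies.

The variable $V^x_{c^1}$ is nonnegative with mean at most $(1+\epsilon/3)B_1$. By Markov's inequality, with probability at least $1-(1+\epsilon/3)^{-1}\ge\epsilon/4$,
$$V^x_{c^1}\le(1+\epsilon/3)^2B_1\le(1+\epsilon)B_1.$$
Next, apply Chebyshev's inequality to each of the $N$ functions $f\in\{r,c^2,\dots,c^N\}$. The probability that some such $f$ has $|V_f^x-\langle q,f\rangle|>\epsilon/2$ is at most $8NH^4\theta/\epsilon^2=\epsilon/8$. All the required inequalities therefore hold with probability at least $\epsilon/4-\epsilon/8=\epsilon/8$. $\blacksquare$

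## Appendix E: Extension to Finite Horizons and Unknown Transitions

**Finite horizons.** Given a CMDP with horizon $T\ge2$, take the pairs $(h,s)$ as states and send the last layer to an absorbing state with zero reward and costs. Set $\gamma=1-1/T$, and multiply the rewards and costs of step $h$ by $\gamma^{T-h}$. Stationary deterministic policies now correspond to deterministic Markov policies. Every value equals $\gamma^{T-1}\ge1/e$ times the original per-step average. After rescaling the budgets and the accuracy by this factor, Theorems 4.3 and 4.4 apply with $H=T$.

**Unknown transitions.** Suppose $P$ is available only through a generative model, and $B_1\le1$. With $O(H^2(S+\log(SA/\delta))/\epsilon^2)$ samples per state-action pair, all rows of the empirical kernel are within $\epsilon/H$ of the truth in total variation, with probability $1-\delta$. Runs in the two models can then be coupled to differ with probability at most $\epsilon$. Run LPR on the empirical model with budgets $B_n+\epsilon$. If (1) is feasible, then with probability $1-2\delta$ the output has true reward at least $\mathrm{OPT}-3\epsilon$ and true costs at most $B_n+4\epsilon$.

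## Appendix F: Proof of Theorem 4.5 (Lower Bounds)

In parts (a)–(d), there is an absorbing goal state with $r=c=1$, and $r=c=0$ everywhere else. The reward and the cost of $x$ then both equal $V^x$, the probability that a run reaches the goal. There is also an absorbing sink. Action sets are padded with duplicates where needed.

### F.1 Parts (a) and (b)

In Multicolored Independent Set, the $n$ vertices of a graph are partitioned into $\kappa\le n$ classes. The task is to choose one vertex from each class so that no two chosen vertices are adjacent. The problem is NP-hard. Under the ETH it has no $g(\kappa)n^{o(\kappa)}$ algorithm for any computable $g$ (Chen et al., 2006; Cygan et al., 2015, Chapter 14). The same reduction gives this bound for bounded-error algorithms under the randomized ETH.

Write $\kappa=m\ell$, and index the classes as $C_{ij}$ with $i\in[m]$ and $j\in[\ell]$. Set $H=2\ell$ and $\lambda=1/(64\kappa)$. Besides $s_0$, the goal and the sink, the MDP has one state for each vertex and one *selector* $y_{ij}$ for each class.

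- From $s_0$, the process moves to $y_{i1}$ for a uniformly random *lane* $i$.
- At $y_{ij}$, an action selects a vertex $v\in C_{ij}$. With probability $1-\lambda$, the process moves to $v$. Otherwise it *leaks*: it moves to each neighbor of $v$ with probability $\lambda/n$, and to the sink with the remaining probability.
- At a vertex $v\in C_{ij}$, the action *quit* leads to the sink. The action *go* leads to $y_{i,j+1}$, or to the goal if $j=\ell$.

The budget is
$$B=\gamma^{2\ell+1}(1-\lambda)^\ell\ge\tfrac18\cdot\tfrac{63}{64}>\tfrac19.$$
The instance has size $\mathrm{poly}(n)$.

Call a lane *open* if all its selected vertices play go. Runs that reach the goal without leaking contribute $B/m$ to $V^x$ for each open lane, and nothing for other lanes. Runs that leak contribute at most $\ell\lambda=1/(64m)$ in total. We make three observations.

1. Suppose the graph has a solution. Select it, and play go exactly at the selected vertices. Every leak then leads to the sink, so $V^x=B$ and $\mathrm{OPT}=B$.
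2. If some lane is not open, then $V^x\le B-B/m+1/(64m)<B-1/(20m)$.
3. Suppose all lanes are open and two selected vertices $u,v$ are adjacent. A run can reach the selector of $u$ without leaking, leak to $v$, and reach the goal without leaking again. This has probability at least $\lambda B^2/(mn)$, so $V^x\ge B+1/(5184n^3)$.

For (a), take $\epsilon=1/(20m)$. On a yes-instance, any feasible policy with reward at least $\mathrm{OPT}-\epsilon$ selects a solution, by observations 1–3. Since $H/\epsilon=40\kappa$, the excluded running time would give a $g'(\kappa)n^{o(\kappa)}$ algorithm. The choice $\ell=1$ gives $\gamma=1/2$, and the choice $m=1$ gives $\epsilon=1/20$.

For (b), take $\ell=1$ and $\epsilon=1/(6000n^3)$. On a yes-instance, the required policy has $|V^x-B|\le\epsilon$, so it again selects a solution.

### F.2 Parts (c) and (d)

Given a directed graph on $n$ vertices with distinct terminals $u_1,t_1,u_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $u_1$ to $t_1$ and from $u_2$ to $t_2$ (Fortune et al., 1980).

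Delete the edges leaving $t_1$, and add a new path of length $\ell$ from $t_1$ to $u_2$, which we call the *bridge*. The states are the vertices and a sink. An action moves deterministically along an outgoing edge or to the sink. The initial state is $u_1$ and the goal is $t_2$.

A stationary deterministic policy either never reaches $t_2$ and has value 0, or follows a simple path to $t_2$ and has value $\gamma^{\text{length}}$. A simple path through the bridge exists exactly on yes-instances, and its length lies in $[\ell,\ell+n]$. A simple path that avoids the bridge has length less than $n$.

For (c), take $\ell=H=20n$ and $B=1/2$. Then $H\le S$, $\gamma^n\ge0.95$ and $\gamma^\ell\in[0.36,0.37]$. Paths through the bridge have value in $[0.34,0.37]$, while every other policy has value 0 or at least $0.95$. On a yes-instance, the required policy has value in $[0.09,0.75]$, so it uses the bridge.

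For (d), take $\gamma=1/2$, $\ell=n+1$ and $B=2^{-\ell}$. Paths through the bridge have value in $(0,B]$, while every other policy has value 0 or at least $4B$. On a yes-instance, $\mathrm{OPT}>0$ and the required policy uses the bridge.

### F.3 Part (e)

We reduce from Partition. From $s_0$, the process moves to item $i$ with probability proportional to its weight. At each item, the policy chooses one of two absorbing states. The first has $c^1=1$, the second has $c^2=1$, and all other costs are zero. Then $V^x_{c^1}+V^x_{c^2}=\gamma^2$ for every $x$. The budgets $B_1=B_2=\gamma^2/2$ can both be met exactly when the items split into two sets of equal weight. $\blacksquare$
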